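# Cut deletion and the accuracy of the incremental cutting-plane method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental regularized cutting-plane method with a constant step size $t$, applied to a sum of $m$ convex $C$-Lipschitz functions on $\mathbb R^n$. Sugishita, Grothey and McKinnon bounded its asymptotic error by $O(tm^2C^2W)$ when cuts are kept for $W$ iterations. We show that, for a fixed dimension and evaluation schedule, the error in fact decays polynomially in $W$. If cuts are deleted in batches, within the same memory, the error is of order $1/W$ up to logarithmic factors, and this is optimal. If no cuts are deleted, the error after $K$ iterations is $O(1/K)$ up to logarithmic factors, for every step size. Examples show that no decay is possible uniformly in the dimension, and that in large fixed dimensions the original deletion rule is polynomially worse than batch deletion.

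## 1 Introduction

This paper is about minimizing a sum of many nonsmooth convex functions, as one does in the Lagrangian dual of a decomposable problem.

A cutting-plane method [8] replaces each component by the maximum of some of its linearizations, called cuts. Sugishita, Grothey and McKinnon [15] proposed an incremental, regularized version. Each iteration evaluates some of the components and takes a proximal step on the model. The step is always accepted, and each cut is deleted after $W$ iterations. For $m$ components with Lipschitz constant $C$ and a constant step size $t$, they proved [15, Proposition 2.7]
$$\liminf_{k\to\infty} f(x_k)\le f^*+\left(2W+\tfrac12\right)tm^2C^2. \tag{1.1}$$
They noted that more memory ought not to give a worse bound, and left an improvement open. Their incremental experiments use $W=\infty$, where (1.1) gives no information.

We show that memory reduces the error, without any smoothness, growth or compactness assumption. Suppose that each component is evaluated at least once in every $D\le W$ iterations, and let $N=W-D+1$. For the method of [15], the factor $2W+\frac12$ can be replaced by
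$$\min\left\{D-\tfrac12,\ 9D^{3/2}\sqrt{2+\ln N}\;N^{-1/(4n+4)}\right\}.$$
Our strongest result concerns deleting old cuts in one batch every $N$ iterations. The factor then becomes
$$(cn\log N)^{16n}\,D^2/N$$
with an absolute constant $c$, and the order $D^2/N$ cannot be improved. Without deletion, the same argument gives the rate $1/K$ of the exact proximal point method, up to logarithmic factors. The change of rule is necessary for such a bound: under the original rule, the best exponent of decay tends to zero as $n$ grows.

The closest earlier work is on bundle methods. With a descent test, these have dimension-free complexity $O(\varepsilon^{-2})$ [5, 9], but the bounds do not improve when more cuts are stored. Lin and Zhang [10] prove a benefit from extra cuts for piecewise smooth objectives with quadratic growth. They compress the bundle periodically, which is similar in spirit to our batch rule. Incremental and asynchronous bundle methods are analysed in [1, 6] and, for smooth components, in [3]. For methods without a descent test, the arguments of [2, 12] give errors of the order attained by subgradient methods, and our bound $D-\frac12$ is of this standard kind. We know of no earlier bound for the method of [15] that decreases with $W$.

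Our main tool is a bound on the length of the path of the iterates. Bounded steepest descent curves, and bounded proximal sequences of one fixed convex function, have finite length in $\mathbb R^n$ [11, 4]. We prove a counterpart for an increasing sequence of functions.

Section 2 describes the method and proves the upper bounds. Section 3 gives lower bounds, and Section 4 concludes. The longest construction is in Appendix A.

## 2 Cutting-plane methods

The problem is
$$\min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x), \tag{2.1}$$
under the hypotheses of (1.1).

**Assumption 2.1.**

1. The set $X\subset\mathbb R^n$ is nonempty, closed and convex.
2. Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $X$ have norm at most $C$.
3. The value $f^*=\inf_X f$ is finite.

We put $L=mC$. The letter $c$ denotes absolute constants, which may change from line to line, and $\log$ has base 2.

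### 2.1 Algorithm

Fix integers $1\le D\le W$ and let $N=W-D+1$. We start counting iterations at $1-D$, so that the start-up phase ends at iteration $0$.

**Algorithm 2.2.** Choose $x_{1-D}\in X$, $t>0$ and index sets $I_k\subset\{1,\dots,m\}$. For $k=1-D,2-D,\dots$:

1. For each $i\in I_k$, take any $g\in\partial f_i(x_k)$ and store the cut $x\mapsto f_i(x_k)+g^T(x-x_k)$.
2. If $k\ge0$, delete the cuts generated before iteration $j_k$.
3. Let $\hat f_{k,i}$ be the maximum of the stored cuts of $f_i$, or $0$ if there are none, and set
$$x_{k+1}=\arg\min_{x\in X}\ \sum_{i=1}^m\hat f_{k,i}(x)+\frac1{2t}\|x-x_k\|^2 .$$

We consider three deletion rules:

- *sliding deletion*, $j_k=k-W+1$, which is the rule of [15];
- *batch deletion*, $j_k=N\lfloor k/N\rfloor-D+1$;
- *no deletion*, $j_k=1-D$.

For batch deletion we have $k-W+1\le j_k\le k-D+1$. It therefore never stores more cuts than sliding deletion.

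**Assumption 2.3.** Any $D$ consecutive sets $I_k$ cover $\{1,\dots,m\}$.

The assumption in [15] is the case $D=W$. Assumptions 2.1 and 2.3 hold throughout. We bound the asymptotic mean error
$$\mathcal E=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K f(x_k)-f^*,$$
which is at least $\liminf_k f(x_k)-f^*$. By convexity, our bounds also apply to the average of the iterates.

### 2.2 Convergence analysis

Replace $f_i(x)$ by $f_i(tLx)/(tL^2)$ and $X$ by $X/(tL)$, and add a constant. We may then assume $t=L=1$ and $f^*=0$. The lemmas and proofs of this section use this normalization, but the propositions are stated without it.

Let $\phi_k=\sum_i\hat f_{k-1,i}$ be the model that produces $x_k$, and define
$$v_k=x_{k-1}-x_k,\qquad \mu_k=\phi_k(x_k),\qquad e_k=f(x_k)-\mu_k,\qquad a_k(y)=\mu_k+v_k^T(y-x_k).$$
Expanding squares gives, for $j<l$ and any $y$,
$$\sum_{k=j+1}^l a_k(y)=\sum_{k=j+1}^l\left(\mu_k+\tfrac12\|v_k\|^2\right)+\tfrac12\|x_l-y\|^2-\tfrac12\|x_j-y\|^2. \tag{2.2}$$

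The first lemma reduces the analysis to bounding the length of the path.

**Lemma 2.4.** For $k\ge1$ we have $a_k\le\phi_k\le f$ on $X$, $\|v_k\|\le1$, and
$$0\le e_k\le2\sum_{j=k-D+1}^k\|v_j\|\le2D. \tag{2.3}$$
For $0\le j<l$ and $y\in X$,
$$\sum_{k=j+1}^l\big(f(x_k)-f(y)\big)\le\tfrac12\|x_j-y\|^2-\tfrac12\|x_l-y\|^2+\sum_{k=j+1}^l e_k. \tag{2.4}$$

*Proof.* The inequality $a_k\le\phi_k$ on $X$ is the optimality condition for $x_k$. Since $\phi_k$ is 1-Lipschitz, it gives $\|v_k\|^2\le\phi_k(x_{k-1})-\phi_k(x_k)\le\|v_k\|$. This also holds during the start-up phase.

For $k\ge1$, each component has a cut in $\phi_k$ from an iteration $j\ge k-D$. Hence $\phi_k\le f$. The error of that cut at $x_k$ is at most $(2/m)\|x_k-x_j\|$, which proves (2.3). Finally, (2.4) follows from (2.2) and $a_k(y)\le f(y)$. ∎

The next lemma is the core of the paper. It concerns arbitrary points $x_k$ and numbers $\mu_k$, with $v_k$ and $a_k$ defined as above.

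**Lemma 2.5.** Let $K\ge2$ and $R>0$, and let $x_0,\dots,x_K\in\mathbb R^n$ have norm at most $R$. Suppose that
$$a_k(x_l)\le\mu_l,\qquad a_k(0)\le0,\qquad \mu_k\ge-R^2/k\qquad(1\le k\le l\le K).$$
Then
$$\sum_{k=1}^K\|v_k\|\le(cn\log K)^{7n}R.$$

If all $\mu_k$ are equal, the sequence is self-contracted, and its length is bounded by [4]. In general it is not self-contracted. We bound its movement one direction at a time. An induction over the dimension is also used for self-contracted curves in [14].

*Proof.* A *block* is a set $J=\{j+1,\dots,l\}\subset\{1,\dots,K\}$. Write $x_J^-=x_j$ and $x_J^+=x_l$, and let a bar denote an average over $k\in J$. Put
$$\sigma_J=\frac1{|J|}\sum_{k\in J}\|x_k-\bar x_J\|,\qquad \rho_J=\|x_J^--\bar x_J\|+\|x_J^+-\bar x_J\|.$$
The affine function $\bar a_J$ has gradient $\bar v_J=(x_J^--x_J^+)/|J|$, of norm at most $\rho_J/|J|$. By (2.2),
$$\bar a_J(y)\ge\bar\mu_J-\frac{\rho_J}{|J|}\Big\|y-\frac{x_J^-+x_J^+}2\Big\|. \tag{2.5}$$

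A *$q$-frame* is a partition of $\{1,\dots,K\}$ into blocks $J$, each equipped with a subspace of dimension at least $q$. With $P_J$ the orthogonal projection onto that subspace, the *cost* of the frame is
$$R+\sum_J\Big(\rho_J+\sigma_J+\sum_{k\in J}\|P_Jv_k\|\Big).$$
A single block with the zero subspace is a 0-frame of cost at most $7R$. Every $n$-frame costs at least $\sum_k\|v_k\|$. Let $H=\lceil\log_{4/3}K\rceil+2$. It suffices to turn a $q$-frame of cost $\Lambda$, with $q<n$, into a $(q+1)$-frame of cost at most $cn^5H^7\Lambda$.

*Step 1: wide blocks.* Every block $J$ below lies in a block of the given frame and inherits its projection, again written $P_J$. Let
$$\beta_J=\sum_{k\in J}\big(\|P_Jv_k\|+R/k\big).$$
Over disjoint blocks these numbers sum to at most $H\Lambda$. Call $J$ *wide* if
$$\sigma_J>2n^2\beta_J+\rho_J/H.$$
The *class* of a wide block is the pair $(\ell,s)$ of integer powers of two with $\ell\le|J|<2\ell$ and $s\le\sigma_J<2s$. Since $2R/K<\sigma_J\le2R$, there are at most $H^2$ classes.

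For a wide block $J$, choose a coordinate in which $x_l-\bar x_J$, $l\in J$, has mean absolute value at least $\sigma_J/n$. Let $\epsilon_l$ be the sign of that coordinate, and set
$$z_J=\frac1{2|J|}\sum_{l\in J}\epsilon_l(x_l-\bar x_J)=\frac1{|J|}\sum_{l\in J}\frac{\epsilon_l-\bar\epsilon_J}{2}\,x_l,\qquad u_J=\frac{z_J}{\|z_J\|}. \tag{2.6}$$
Then $\|z_J\|\ge\sigma_J/(2n)$ and $\|P_Jz_J\|\le\beta_J/2$. Hence $\|P_Ju_J\|\le1/(2n)$.

*Step 2: refining the partition.* Declare all blocks of the frame open, and proceed in rounds. In each round, the *partner* of an open wide block $I$ is the first later open wide block $J$ of the same class with $|u_I^Tu_J|\ge1/n$, if there is one. Once all partners are determined, we do the following.

- Close each open singleton and give it the subspace $\mathbb R^n$.
- Close each block that has a partner $J$, and adjoin $u_J$ to its subspace.
- Split every other open block $J$ after an index $k$ with $\|x_k-\bar x_J\|\le4\sigma_J$, so that both parts have at least $|J|/4$ elements.

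Such an index exists because at least $|J|/3$ indices satisfy the size condition. All blocks are closed within $H$ rounds.

Any $n+1$ unit vectors whose pairwise inner products are smaller than $1/n$ in absolute value have a strictly diagonally dominant Gram matrix. They cannot lie in $\mathbb R^n$. Thus, in every round and class:

(∗) For each $k$, at most $n$ open wide blocks inside $\{1,\dots,k\}$ have no partner inside $\{1,\dots,k\}$.

In particular, at most $nH^2$ wide blocks are split in a round.

When $J$ is split, the means of the two parts are within $4\sigma_J$ of $\bar x_J$. Each part therefore has $\sigma\le8\sigma_J$, and their values of $\rho$ sum to at most $\rho_J+24\sigma_J$. Let $S$ be the sum of $\rho_J+\sigma_J$ over the current partition. Counting the split blocks that are not wide and then those that are, we see that one round increases $S$ by at most
$$40\big(2n^2H\Lambda+S/H+2nH^2R\big).$$
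Since $(1+40/H)^H\le e^{40}$, we always have $S\le\Sigma:=cn^2H^3\Lambda$.

*Step 3: movement in the new direction.* Fix a round and a class $(\ell,s)$, and let $\tau=s/\ell$. Let $I$ and $J$ be any two open wide blocks of this class, with $I$ before $J$. The first hypothesis gives
$$G:=\bar\mu_J-\bar a_I(\bar x_J)\ge0.$$
For $l\in J$, the numbers $a_k(x_l)-\bar a_I(x_l)$, $k\in I$, sum to zero and are at most $\mu_l-\bar a_I(x_l)$. Their absolute values thus sum to at most $2|I|(\mu_l-\bar a_I(x_l))$. The coefficients $(\epsilon_l-\bar\epsilon_J)/2$ in (2.6) lie in $[-1,1]$ and sum to zero. It follows that $\sum_{k\in I}|(v_k-\bar v_I)^Tz_J|\le2|I|G$, and so
$$\sum_{k\in I}|v_k^Tu_J|\le\rho_I+8nG/\tau. \tag{2.7}$$

We now show that the terms $G/\tau$ telescope. Let $\lambda_J$ be $\rho_J/2$ plus the sum of $\rho$ over all earlier blocks of the current partition. Put
$$\Psi_J=\bar\mu_J/\tau+4H\lambda_J .$$
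The distance from $(x_I^-+x_I^+)/2$ to $\bar x_J$ is at most $2(\lambda_J-\lambda_I)$. Since $I$ is wide, $\rho_I/|I|\le2H\tau$. Hence (2.5) gives
$$0\le G/\tau\le\Psi_J-\Psi_I,$$
and in particular $\Psi$ is nondecreasing along the class.

The second hypothesis and (2.5) give $\bar\mu_J\le2H\tau R$. The third gives $\bar\mu_J\ge-R\beta_J/|J|\ge-R\tau$. So $\Psi$ increases by at most $7H\Sigma$ along the class. By (∗), each increment of $\Psi$ between consecutive blocks of the class is spanned by at most $n$ pairs of a block and its partner. The sum of $G/\tau$ over these pairs is therefore at most $7nH\Sigma$.

Summing over all classes and rounds, the left sides of (2.7) for blocks and their partners total at most
$$H\Sigma+56n^2H^4\Sigma\le cn^4H^7\Lambda.$$

*Step 4: the new frame.* If $J$ is the partner of $I$, then
$$\|u_J-P_Iu_J\|\ge|u_I^Tu_J|-\|P_Iu_I\|\ge\frac1{2n}.$$
So adjoining $u_J$ raises the dimension, and the new projection $P_I'$ satisfies
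$$\|P_I'v\|\le3n\big(\|P_Iv\|+|v^Tu_J|\big)\qquad\text{for all }v.$$
For a singleton we have $\|v_k\|=\rho_{\{k\}}$. The closed blocks thus form a $(q+1)$-frame of cost at most $cn^5H^7\Lambda$. ∎

We apply this bound to a stretch of iterations in which no cut is deleted.

**Lemma 2.6.** Let $j\ge0$ and $K\ge2$, and suppose that $\phi_{j+1}\le\dots\le\phi_{j+K}$. Then, for every $y\in X$,
$$\sum_{k=j+1}^{j+K}f(x_k)\le2Kf(y)+\|x_j-y\|^2-\|x_{j+K}-y\|^2+D^2(cn\log K)^{16n}.$$

The last term involves neither the size of $X$ nor the distance to a solution.

*Proof.* Relabel so that $j=0$. Let $F=\sum_{k=1}^Kf(x_k)$ and $E=\sum_{k=1}^Ke_k$, and let $r$ be the diameter of $\{x_0,\dots,x_K\}$.

For each integer $h\ge0$ with $2^{h+1}-1\le K$, choose $k_h\in[2^h,2^{h+1})$ with $f(x_{k_h})\le F/2^h$. Apply (2.4) from $k_h$ to $l$, with $y=x_{k_h}$. This gives
$$\|x_l-x_{k_h}\|^2\le8F+2E\qquad\text{for }k_h\le l\le\min\{K,2^{h+2}\}.$$
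Chaining these bounds from $k_0=1$ yields $r\le c\log K\,\sqrt{1+F+E}$.

Let $w$ be a point of least value among $x_1,\dots,x_K$. Then $a_k(w)\le f(w)$. For $k\le l$ we have $a_k(x_l)\le\phi_k(x_l)\le\mu_l$, so (2.2) gives
$$l\mu_l\ge\sum_{k=1}^la_k(x_l)\ge\sum_{k=1}^l\mu_k-\frac{r^2}2\ge lf(w)-E-\frac{r^2}2 .$$
Lemma 2.5 therefore applies to the points $x_k-w$ and the numbers $\mu_k-f(w)$, with $R^2=1+r^2+E$. Hence
$$\sum_{k=1}^K\|v_k\|\le\Gamma\sqrt{1+F+E},\qquad\Gamma=(cn\log K)^{8n}\ge1.$$
By (2.3),
$$E\le2D^2+2D\Gamma\sqrt{1+F+E}\le2D^2+3D^2\Gamma^2+\tfrac13(1+F+E).$$
Thus $2E\le F+16D^2\Gamma^2$. Substituting this in (2.4) proves the claim. ∎

Under sliding deletion the models are not monotone. We obtain a weaker bound by evaluating them at randomly displaced points.

**Lemma 2.7.** Use sliding deletion. For an integer $p\ge0$, let $M_p=2D+\max\{f(x_k):pN\le k\le(p+1)N\}$. Then
$$\frac1N\sum_{k=pN+1}^{(p+1)N}\|v_k\|\le3\sqrt{M_p}\;N^{-1/(4n+4)}.$$

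*Proof.* Relabel so that $p=0$, and write $M=M_p\ge2$. By (2.4) with $y=x_0$, the radius $r=\max_{0\le k\le N}\|x_k-x_0\|$ satisfies $r^2\le2NM$.

Let $S$ be the convex hull of $x_0,\dots,x_N$. Let $z$ be uniform on $S$, with respect to volume in its affine hull. Put $\eta=N^{-1/(2n+2)}$ and $y_k=(1-\eta)x_k+\eta z$. Then $y_k$ is uniform on a subset of $S$ of relative volume at least $\eta^n$. So, for every continuous $g\ge0$,
$$\mathbb E\,g(y_k)\le\eta^{-n}\,\mathbb E\,g(z). \tag{2.8}$$

Lemma 2.4 and convexity give
$$\phi_k(y_{k-1})\ge(1-\eta)(\mu_k+\|v_k\|^2)+\eta a_k(z),\qquad \phi_k(y_k)\le(1-\eta)\mu_k+\eta f(z).$$
By (2.2) and $\mu_k\ge-2D$, we have $\sum_{k=1}^N(f(z)-a_k(z))\le NM+r^2/2\le2NM$. Subtracting and summing, we obtain
$$(1-\eta)\sum_{k=1}^N\|v_k\|^2\le2\eta NM+\phi_1(y_0)-\phi_N(y_N)+\sum_{k=1}^{N-1}(\phi_{k+1}-\phi_k)(y_k). \tag{2.9}$$

Let $\psi_k=\sum_i\psi_{k,i}$ be the model formed from those cuts of $\phi_k=\sum_i\phi_{k,i}$ that batch deletion would keep. Each $\psi_{k,i}$ is nondecreasing in $k\in\{1,\dots,N\}$. Moreover, $\psi_{k,i}\le\phi_{k,i}$ and $\phi_{k+1,i}\le\max\{\phi_{k,i},\psi_{k+1,i}\}$. Hence
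$$\phi_{k+1}-\phi_k\le\psi_{k+1}-\psi_k .$$
By (2.8), the last sum in (2.9) has expectation at most $\eta^{-n}\,\mathbb E(\psi_N-\psi_1)(z)$.

All these models lie between $\psi_1$ and $f$, and $\psi_1(x_0)\ge f(x_0)-2D$. Their values on $S$ therefore lie in one interval of length $2(r+D)\le3M\sqrt N$. Since $\eta^{-n}\sqrt N=\eta N$ and $\|v_k\|\le1$, taking expectations in (2.9) gives
$$\sum_{k=1}^N\|v_k\|^2\le\eta N+2\eta NM+6\eta NM\le9\eta NM .$$
The Cauchy–Schwarz inequality completes the proof. ∎

We can now state the convergence results. The first removes the dependence on $W$ in every dimension. Its case $D=1$ is the usual bound for model-based methods [2].

**Proposition 2.8.** Under each of the three rules, $\mathcal E\le(D-\frac12)tL^2$.

*Proof.* Let $d_{k,i}$ be the age of the newest cut of $f_i$ at iteration $k$. Then
$$f(x_{k-1})-\mu_k\le f(x_{k-1})-\phi_k(x_{k-1})+\|v_k\|\le\frac2m\sum_{i=1}^md_{k-1,i}+\frac12+\frac12\|v_k\|^2 .$$
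Between evaluations, the age runs through $0,1,\dots,g-1$ for some $g\le D$. Its long-run average is thus at most $(D-1)/2$. By (2.2),
$$\sum_{k=1}^K\left(\mu_k+\tfrac12\|v_k\|^2\right)\le Kf(y)+\tfrac12\|x_0-y\|^2\qquad(y\in X).$$
Sum the first inequality, divide by $K$, let $K\to\infty$, and take the infimum over $y$. ∎

In a fixed dimension, the error of the unmodified method of [15] tends to zero as the memory grows.

**Proposition 2.9.** Under sliding deletion,
$$\mathcal E\le9\,tL^2D^{3/2}\sqrt{2+\ln N}\;N^{-1/(4n+4)}.$$

*Proof.* We bound $M_p$ by the suffix-averaging argument of Shamir and Zhang [13]. Fix $l\ge N$, and let $S_h$ be the mean of $f(x_{l-h+1}),\dots,f(x_l)$. For $h<N$, inequality (2.4) with $j=l-h$ and $y=x_j$ gives $f(x_{l-h})\ge S_h-2D$. Equivalently, $S_h\le S_{h+1}+2D/(h+1)$. Thus $f(x_l)\le S_N+2D\ln N$, and for $p\ge1$,
$$M_p\le2D(1+\ln N)+\frac1N\sum_{k=(p-1)N+1}^{(p+1)N}f(x_k).$$
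By Proposition 2.8, the long-run average of $M_p$ is at most $2D(2+\ln N)$.

By (2.3) and (2.4), $\mathcal E\le2D\limsup_K\frac1K\sum_{k=1}^K\|v_k\|$. Now apply Lemma 2.7, the concavity of the square root, and $6\sqrt2\le9$. ∎

The main result is that the other two rules give the exponent one in every dimension.

**Proposition 2.10.** Let $t>0$ be arbitrary.

1. Under batch deletion with $N\ge2$,
$$\mathcal E\le(cn\log N)^{16n}\,\frac{tL^2D^2}{N}.$$
2. Without deletion, for all $K\ge2$ and $y\in X$,
$$\frac1K\sum_{k=1}^Kf(x_k)-f^*\le2\big(f(y)-f^*\big)+\frac{\|x_0-y\|^2}{tK}+(cn\log K)^{16n}\,\frac{tL^2D^2}{K}.$$
In particular $\mathcal E=0$. If a minimizer exists, the error is $O(K^{-1}\log^{16n}K)$.

*Proof.* Part 2 is Lemma 2.6 with $j=0$. For part 1, the lemma applies with $K=N$ and $j=0,N,2N,\dots$. Summing $P$ of these inequalities gives
$$\frac1{PN}\sum_{k=1}^{PN}f(x_k)\le2f(y)+\frac{\|x_0-y\|^2}{PN}+(cn\log N)^{16n}\frac{D^2}N .$$
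The summands are nonnegative, so it suffices to take the limit along multiples of $N$. Let $P\to\infty$ and take the infimum over $y$. ∎

## 3 Worst-case examples

This section examines how far the bounds can be improved. In each example we choose the subgradients, possibly depending on $k$, as Algorithm 2.2 permits. Rescaling gives the same examples for any $t$ and $C$.

First, memory does not help if the dimension may grow with it.

**Proposition 3.1.** For all $D\le W$ there is a run in dimension $W+1$, under sliding or batch deletion, with $f(x_k)-f^*=\frac12tL^2D$ for all $k$.

*Proof.* Take $m=t=C=1$, $X=\mathbb R^{W+1}$ and $f(x)=\|x\|_\infty$. Start at $(D/2,\dots,D/2)$ and evaluate $f$ when $D$ divides $k$. Return signed coordinate vectors as subgradients, taking the coordinates in cyclic order.

In the $D$ steps after an evaluation, the chosen coordinate moves at unit speed from $\pm D/2$ to $\mp D/2$. Indeed, along this segment the new cut is at least $-D/2$, while all older stored cuts belong to other coordinates and equal $-D/2$. Hence $f(x_k)=D/2$ throughout. ∎

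As a dimension-free bound, Proposition 2.8 is therefore exact for $D=1$ and tight within a factor of two in general. Next, Proposition 2.10(1) is tight up to its logarithmic factor.

**Proposition 3.2.**

1. Suppose that $D$ divides $N$ and $N\ge2D$. There is a run of batch deletion with $m=n=2$ and $f(x_k)-f^*\ge tL^2D^2/(32N)$ for all $k\ge0$.
2. For every rule that keeps the newest cut and only cuts from the last $W$ iterations, there is a run with $m=n=D=1$ and $\mathcal E\ge tL^2/(W+1)$.

*Proof.* Take $t=C=1$ and $X=\mathbb R^n$.

For part 1, let $\delta=D/(2N-D)$ and $\varphi(s)=\max\{s,-\delta s\}$. Evaluate $\varphi$ at multiples of $D$, and return the slope $1$ at $s=0$. From $s_0=0$ the method reaches $s_D=-D$. It then returns at speed $\delta$ and reaches $0$ at iteration $2N$. There all earlier cuts are deleted, and the cycle repeats. For $N/2\le k\le3N/2$,
$$\varphi(s_k)\ge\delta^2N/2\ge D^2/(8N).$$
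Now let $f_1$ and $f_2$ apply $\varphi$ to the two coordinates of $\mathbb R^2$, and start at $(0,-\delta N)$. The two cycles are $N$ iterations apart, so one coordinate always satisfies this bound. Here $L=2$.

For part 2, take $f(x)=|x|$ and $x_0=0$, and return the slope $1$ at $0$. The model is always $x$, $-x$ or $|x|$, so the iterates are integers. After $W$ consecutive iterates at $0$, the model is $x$ and the next iterate is $-1$. ∎

Finally, Proposition 2.10(1) fails for sliding deletion, although that rule keeps more cuts.

**Proposition 3.3.** For every sufficiently large $n$, there are arbitrarily large $W$ and runs of sliding deletion in $\mathbb R^n$, with $D=1$ and $m=O(\log W)$, such that
$$f(x_k)-f^*\ge tL^2\,W^{-cn^{-1/3}\log n}\qquad\text{for all }k>W.$$

The proof is in Appendix A. It follows that the exponent in Proposition 2.9 must tend to zero with the dimension.

## 4 Conclusion

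We have replaced a bound that grows linearly with the memory by bounds that decay with it. In each fixed dimension, batch deletion attains the optimal order $1/W$ up to logarithmic factors. The method without deletion converges at nearly the rate $1/K$ for every constant step size.

Two gaps remain. The best exponent for sliding deletion lies between $1/(4n+4)$ and $cn^{-1/3}\log n$, and we have not determined it. Also, the logarithmic factor in Proposition 2.10 grows rapidly with $n$. That result describes asymptotic behaviour and is not a practical estimate in high dimension.

## A Proof of Proposition 3.3

The run alternates between two phases. It first collects cuts while staying at the origin. As these cuts expire, they combine with new ones to steer it through $W$ suboptimal vertices of a polytope.

Fix integers $q\ge2$ and $H\ge1$, and let $B=2^q$ and $W=B^H$.

**Vectors.** For $1\le i,j\le B$, let
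$$T_{ji}=\begin{cases}2,&i<j,\\ 3,&i=j,\\ 1,&i=j+1,\\ -1,&i>j+1,\end{cases}\qquad T_{0i}=0 .$$
In some dimension $d\le cq^3$ there are unit vectors $z_1,\dots,z_B$ and vectors $w_1,\dots,w_B$ with
$$\|z_i-z_j\|\ge1\ \ (i\ne j),\qquad\|w_j\|\le cq,\qquad|w_j^Tz_i-T_{ji}|\le0.1. \tag{A.1}$$

To see this, we use the standard dyadic factorization of a triangular matrix. Take orthonormal vectors $\mathbf e_I$ indexed by the dyadic intervals $I\subset\{1,\dots,B\}$. Let $\gamma_I=\sqrt{3/4}$ for singletons and $\gamma_I=(4q)^{-1/2}$ otherwise. The vectors $z_i'=\sum_{I\ni i}\gamma_I\mathbf e_I$ have norm one and pairwise inner products at most $1/4$.

Row $j$ of $T$ takes a constant value $T_{jI}$ on each interval of a partition into at most $2q+2$ dyadic intervals. Let $w_j'=\sum_IT_{jI}\mathbf e_I/\gamma_I$, summed over that partition. Then $\|w_j'\|\le cq$ and $w_j'^Tz_i'=T_{ji}$.

By the Johnson–Lindenstrauss lemma [7], for $0<\varepsilon<1/2$, any $2B$ unit vectors admit a linear map into dimension $c\varepsilon^{-2}\log B$ that changes their inner products and squared norms by at most $\varepsilon$. Apply this to the $z_i'$ and the normalized $w_j'$, with $\varepsilon$ a small multiple of $1/q$. Renormalizing the images of the $z_i'$ gives (A.1).

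**The feasible set.** Let $A=4+\max_j\|w_j\|$ and $\theta=1/(100A)$. For a word $\pi$ of length at most $H$ over $\{1,\dots,B\}$, put
$$\xi_\pi=\sum_{h=1}^{|\pi|}\theta^{h-1}z_{\pi_h},\qquad\zeta_\pi(\xi)=\theta^{-|\pi|}(\xi-\xi_\pi).$$
Words of equal length are ordered lexicographically. Words of length $H$ are called *leaves* and are identified with $1,\dots,W$.

If a leaf $s$ begins with $\pi i$, then $\|\zeta_\pi(\xi_s)-z_i\|\le2\theta$. If it does not begin with $\pi$, the first differing letter gives $\|\zeta_\pi(\xi_s)\|\ge(1-4\theta)/\theta\ge2$.

Let $p_s=(1,\xi_s,\|\xi_s\|^2)\in\mathbb R^{d+2}$ and $X=\operatorname{conv}\{0,p_1,\dots,p_W\}$. We identify a function $c_0+c_1^T\xi+c_2\|\xi\|^2$ with the linear functional $(c_0,c_1,c_2)$ on $\mathbb R^{d+2}$. Its value at $p_s$ is the value of the function at $\xi_s$, and its value at the origin is zero.

**The cuts.** For $|\pi|<H$ and $1\le j\le B$, define $Q_\pi=\|\zeta_\pi\|^2-1$, $\alpha_{\pi0}=0$, and
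$$\alpha_{\pi j}=w_j^T\zeta_\pi-AQ_\pi,\qquad\omega_{\pi j}=-\alpha_{\pi,j-1}-2AQ_\pi-\tfrac1{10}z_j^T\zeta_\pi .$$
If $s$ begins with $\pi i$, then at $p_s$ we have $A|Q_\pi|\le0.05$, and hence
$$|\alpha_{\pi j}-T_{ji}|\le0.17,\qquad|\omega_{\pi j}+T_{j-1,i}|\le0.4 .$$
If $s$ does not begin with $\pi$, then $Q_\pi\ge\frac32\|\zeta_\pi\|$ at $p_s$, and both $\alpha_{\pi j}$ and $\omega_{\pi j}$ are at most $-7$ there.

Consequently, if $s$ begins with $\pi i$ and $\nu$ ranges over the words of length $|\pi|+1$, the following hold at $p_s$.

- (F1) $\alpha_{\pi i}$ is the largest of $0$ and all $\alpha_\nu$.
- (F2) $\alpha_{\pi,i-1}$ is the largest of $0$ and the $\alpha_\nu$ with $\nu<\pi i$.
- (F3) $\omega_{\pi i}$ is the largest of the $\omega_\nu$ with $\nu\ge\pi i$.

Let $b=2A+\frac1{20}$, $b'=2A-\frac1{20}$ and $\kappa=\theta^2/(20b)$. Since $\theta\zeta_{\pi i}=\zeta_\pi-z_i$,
$$\alpha_{\pi,i-1}+\omega_{\pi i}=b\big(\kappa\|\zeta_{\pi i}\|^2-\|\zeta_\pi\|^2\big)+b'.$$
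Put $\varrho=b\|\xi\|^2-1-b'\sum_{h=0}^{H-1}\kappa^h$. Summing over the nonempty prefixes $\pi i$ of a leaf $s$ gives
$$\varrho+\sum_{\pi i}\kappa^{|\pi|}(\alpha_{\pi,i-1}+\omega_{\pi i})=b\kappa^H\|\zeta_s\|^2-1. \tag{A.2}$$
This functional equals $-1$ at $p_s$. At every other vertex of $X$ it is at least $-1+\gamma$, where $\gamma=4b\kappa^H\le1$.

**The components.** For a finite family $\mathcal A$ of functionals, let $\lambda=1+\max_{\ell\in\mathcal A,\,s}|\ell(p_s)|$. The *mask* of a leaf $s$ is the functional
$$\max_{\ell\in\mathcal A}\ell(p_s)-\lambda\|\zeta_s\|^2 .$$
It agrees with the maximum of $\mathcal A$ at $p_s$, and lies below every member of $\mathcal A$ at all other $p_{s'}$. The component generated by $\mathcal A$ is the maximum of its members and masks, which we call its *pieces*. Every piece is a valid cut at the origin, and the mask of $s$ is a valid cut at $p_s$.

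For each $h=1,\dots,H$ we take two components. The *$\alpha$-component* is generated by $\{0\}\cup\{\kappa^{h-1}\alpha_\nu:|\nu|=h\}$, and the *$\omega$-component* by $\{\kappa^{h-1}\omega_\nu:|\nu|=h\}$.

Let $\Lambda$ be the largest absolute value on $X$ of $\varrho$ and of the pieces of these $2H$ components. Let $\chi$ be the functional of the constant function $1+2H\Lambda$. The last component, the *switch*, is generated by $\{\varrho,\chi\}$. The sum $f$ of all components satisfies $f(0)=0$ and $f(p_s)\ge1$.

Take $t=\operatorname{diam}(X)^2/\gamma$. Suppose that the model has a linear minorant which is exact at a vertex $p$, and is larger by at least $\gamma$ at every other vertex. Then $p$ satisfies the optimality condition of the proximal step from any point of $X$, so the next iterate is $p$. In particular, the next iterate is $0$ whenever $\chi$ is stored: add to $\chi$ one stored cut of each other component.

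**The run.** Start at $x_0=0$, where the switch returns $\chi$ and the other components return any piece. Then $x_1=\dots=x_W=0$. For $s=1,\dots,W$, choose cuts as follows. For a component with index $h$, let $\nu$ be the prefix of $s$ of length $h$.

- At iteration $s$, the $\alpha$-components return $0$, the $\omega$-components return $\kappa^{h-1}\omega_\nu$, and the switch returns $\varrho$.
- At iteration $W+s$, where the iterate will be $p_s$, an $\alpha$-component returns $\kappa^{h-1}\alpha_\nu$ if $s$ is the last leaf beginning with $\nu$. This is valid by (F1). The switch returns $\chi$ if $s=W$. In all other cases the component returns the mask of $s$.

We check by induction that $x_{W+s}=p_s$. This iterate is computed from the cuts of iterations $s,\dots,W+s-1$. Up to the weights $\kappa^{h-1}$, these are:

- $0$ and $\varrho$;
- the $\omega_\nu$ with $\nu$ at least the corresponding prefix of $s$;
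- the $\alpha_\nu$ with $\nu$ smaller than that prefix;
- masks of earlier leaves, which are inactive at $p_s$.

By (F2) and (F3), the functional (A.2) is a minorant of the model that is exact at $p_s$. Hence $x_{W+s}=p_s$. Iteration $2W$ stores $\chi$ again, so the run repeats with period $2W$.

Finally, take the product of two copies of this problem. Delay the second copy by letting its switch return $\chi$ in iterations $0,\dots,W$. For every $k>W$, one copy is at some $p_s$ and the other is at the origin. Thus $f(x_k)-f^*\ge1$.

The product has dimension $2d+4\le cq^3$ and $m=4H+2$ components. Every piece has norm at most $cHA\theta^{-6H}$, and $t\le c\kappa^{-H}$. Since $A\le cq$,
$$tL^2\le q^{cH}=W^{c(\log q)/q}.$$
Given $n$, choose $q$ of order $n^{1/3}$ with $2d+4\le n$, and add unused coordinates. As $H$ is arbitrary, this proves Proposition 3.3. ∎
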